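\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Ranking Replenishment Times for Substitutable Products under Poisson Demand: Total Time on Test, Sharp Losses and the Role of the Substitution Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer sells substitutable products under Poisson demand and is restocked at random times independent of demand. We ask which of two replenishment time distributions gives the higher optimal profit. Revenue need not be concave in time, and a mean-preserving spread can raise the optimal profit. For two products, with arbitrary nonnegative prices and costs and any storage capacity, we prove that the optimal profit per cycle is monotone in the total time on test order. This order is also necessary when the preferred distribution has increasing failure rate. For a given mean, a fixed time is therefore best, and an exponential time is worst among those that are new better than used in expectation. When the objective is revenue, the exponential time retains at least half of the fixed-time optimum, and this is sharp. The results extend to any number of products under Markov chain substitution on an acyclic graph in which no product with two or more incoming arcs has an outgoing arc. On every graph that has such a product, there are data and stocking constraints for which a random time beats the fixed one.
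\end{abstract}

\section{Introduction}

A retailer who is restocked on a supplier's schedule must choose stocking levels without knowing how long they will have to last. For a single product the effect of this uncertainty is easy to predict. The chance of being in stock falls as the cycle goes on, so expected revenue is concave in the cycle length and any mean-preserving spread of that length is harmful. Demand substitution invalidates this argument. When a cheap product runs out, its customers may move to an expensive one, and the revenue rate may rise. The retailer may still want the cheap product, for example because there is little room for the expensive one.

\citet{BK} model this situation with two products, Poisson demands, partial two-way substitution and a storage constraint. They derive the profit under a fixed and under an exponential replenishment time, and in their experiments the exponential time always earns less. In this paper we ask whether this must be so. More generally, when is one replenishment time distribution better than another for every retailer, whatever the prices, costs, demand rates, substitution probabilities and capacity?

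Our main result answers this in terms of the total time on test (TTT) transform of reliability theory. In every two-product system, a larger TTT transform gives at least as large an optimal profit per cycle. The proof rests on a property of optimal order quantities that replaces concavity: the revenue rate expected at the end of the cycle, given that the cycle is still running, can only fall as time passes.

Several consequences follow for distributions with a common mean. A fixed time is best, and an exponential time is worst in the class of distributions that are new better than used in expectation (NBUE). The two models of \citet{BK} thus bracket this whole class, and the policy computed from their exponential model is a maximin policy for it. When the objective is revenue, we find the exact worst-case loss for each distribution with increasing failure rate (IFR). An exponential time is guaranteed $1/2$ of the fixed-time optimum, against $1-1/e$ without substitution.

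With more products the answer depends on the substitution graph. Call a product a \emph{junction} if it is a substitute for at least two products and itself has a substitute. The results above hold for any number of products on acyclic graphs without junctions. On every graph with a junction, some retailer strictly prefers a random time to a fixed one. Three products and one linear capacity constraint are enough for this to happen.

The effect of lead time variability on a single item is studied through stochastic orders by \citet{Song} and \citet{SZHW}. \citet{SW} show that random lead times can reduce cost when orders may cross, a mechanism that is absent here. The TTT transform is developed by \citet{BC}, and the corresponding order by \citet{KLS}. For equal means it is the reverse of the excess wealth order. The latter is the mirror image of the location independent risk order, which \citet{Jewitt} introduced to obtain comparative statics that the convex order does not give. Our use of the order is in the same spirit.

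A second line of work concerns stockout-based substitution. \citet{MvR} show that profit need not be quasiconcave in the stocking levels. Our multi-product model is the Markov chain choice model of \citet{BGG}. In that model \citet{SU} prove that expected sales are submodular, using the fact that the order of customers does not affect the law of the final stock. Our formulas for sales use the same feature.

The closest quantitative results compare the optimal revenue with a fluid bound that depends only on the mean number of customers; see \citet{SUS} and \citet{FHZ}. Under a limit on the total number of units, the latter paper obtains $0.486$ of this bound for a Poisson number of customers and $0.4328$ for an IFR number. It follows that no random time earns more than $1/0.486$ times the fixed-time revenue, and that an exponential time earns at least $0.4328$ of it. These bounds cover more general choice models than ours. For our systems we replace them by the sharp constants $1$ and $1/2$, and the first also holds for profit net of costs. We know of no earlier exact ranking of cycle length distributions under substitution with arbitrary prices.

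Section \ref{model} defines the model and Section \ref{compare} proves the comparison theorem. Section \ref{extremes} treats fixed and exponential times. Section \ref{sharp} gives the converse and the worst-case loss, Section \ref{junction} deals with junctions, and Section \ref{concl} concludes. Two longer arguments are deferred to the appendix.

\section{Model description}\label{model}

There are $n$ products. Customers whose first choice is $i$ arrive in independent Poisson processes with rates $\lambda_i\ge0$. A customer who asks for an available product buys one unit. If she asks for an unavailable product $i$, she next asks for $j\ne i$ with probability $p_{ij}$ and leaves with probability $1-\sum_jp_{ij}\ge0$, independently of the past. A customer who never reaches an available product buys nothing. For $n=2$ this is the demand model of \citet{BK}.

A system is \emph{on the directed graph} $G$ if $p_{ij}=0$ whenever $i\to j$ is not an arc of $G$. A junction is a vertex with at least two incoming arcs and at least one outgoing arc. We call a system \emph{admissible} if it is on a graph in which each weakly connected component either has at most two vertices, or is acyclic and has no junction. Every two-product system is admissible. So are chains $1\to2\to\dots\to n$, trees directed away from the root, and arbitrary one-way substitution from one group of products to another.

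Each cycle starts with stock $Q$ and lasts a time $T\ge0$, which has finite mean and is independent of the customers. With retail price $r_i$, purchase cost $c_i$ and end-of-cycle holding cost $h_i$, put $w_i=r_i+h_i$ and $k_i=c_i+h_i$. We assume only that $w_i,k_i\ge0$. Let $R(Q,t)$ be the expected revenue in $[0,t]$ when each sale of product $i$ is valued at $w_i$. The expected profit per cycle and its optimal value are
\[
\pi(Q,T)=\E R(Q,T)-k\cdot Q,\qquad V(T)=\sup_{Q\in\mathcal Q}\pi(Q,T).
\]
The profit per unit time is $V(T)/\E T$, so for equal means it suffices to compare $V$. The case $k=0$ is revenue maximization.

The feasible set $\mathcal Q\subseteq\mathbb Z_+^n$ is nonempty and allows ordering less: if $Q\in\mathcal Q$ and $Q_i>0$, then $Q-e_i\in\mathcal Q$, where $e_i$ is the $i$th unit vector. The main example is a capacity constraint $\sum_i a_iQ_i\le C$ with $a_i\ge0$.

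The revenue rate $\rho(Q,t)=\partial R(Q,t)/\partial t$ is continuous in $t$ and lies between $0$ and $\max_iw_i\sum_i\lambda_i$. It need not decrease. For example, if $\lambda_1=0$, $\lambda_2=p_{21}=1$ and $Q=(1,1)$, then $\rho(Q,t)=e^{-t}(w_2+w_1t)$, which initially rises when $w_1>w_2$.

For $Q_i>0$ let $\Delta_i(Q,t)=R(Q,t)-R(Q-e_i,t)$. If $\nu_i(Q)$ is the sales rate of product $i$ in state $Q$, the backward equation of the inventory process reads
\begin{equation}\label{back}
\rho(Q,t)=\sum_{i:Q_i>0}\nu_i(Q)\,\bigl[w_i-\Delta_i(Q,t)\bigr].
\end{equation}
Since $k\ge0$ and ordering less is feasible, every $Q$ that is optimal for $T$ satisfies
\begin{equation}\label{opt}
\E\Delta_i(Q,T)\ge0\quad\text{for all $i$ with }Q_i>0.
\end{equation}

Finally, let $x_T(u)=\inf\{x:\Pb(T\le x)\ge u\}$ be the quantile function. We represent $T$ as $x_T(U)$ with $U$ uniform on $(0,1)$. The \emph{TTT transform} of $T$ is
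\begin{equation}\label{ttt}
H_T(u)=\E\min\{T,x_T(u)\}=\int_0^ux_T(v)\,dv+(1-u)x_T(u),\qquad 0<u<1.
\end{equation}
It is nondecreasing and tends to $\E T$ as $u\uparrow1$. It is concave when $T$ is IFR \citep{BC}. A fixed time $\tau$ has $H_\tau(u)=\tau$. An exponential time with mean $\tau$, denoted $Z_\tau$, has $H_{Z_\tau}(u)=\tau u$.

\section{Comparison of Replenishment Times}\label{compare}

We begin with the marginal value of a unit in a two-product system. It can be negative and decreasing for short cycles, because the unit may displace a more valuable sale. Once it is positive, however, it never falls.

\begin{lem}\label{two}
If $n=2$ and $Q_i>0$, then $\max\{\Delta_i(Q,t),0\}$ is nondecreasing in $t$.
\end{lem}

\begin{proof}
Take $i=2$, and assume $\lambda_1+\lambda_2>0$, since otherwise nothing is sold. Let $N_j$ be the number of customers with first choice $j$ in $[0,t]$. Let $\xi_l$ indicate that the $l$th customer of product 2 would accept product 1. While product 1 is in stock, product 2 is sold only to its own customers. Hence the sales of product 1 are
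\[
\min\{Q_1,X\},\qquad X=N_1+\sum_{l=Q_2+1}^{N_2}\xi_l .
\]
Symmetrically, the sales of product 2 are the minimum of $Q_2$ and a count that does not involve $Q_2$.

Lowering $Q_2$ by one therefore loses a sale of product 2 exactly when product 2 is out of stock at time $t$ under $Q$. It gains a sale of product 1 exactly when $\xi_{Q_2}=1$, $N_2\ge Q_2$ and $X<Q_1$. The last two conditions are independent of $\xi_{Q_2}$, and together they say that only product 2 is out. Let $P_2(t)$ be the probability that only product 2 is out, and $P_{12}(t)$ the probability that both are. Then
\begin{equation}\label{delta}
\Delta_2(Q,t)=w_2\bigl[P_2(t)+P_{12}(t)\bigr]-p_{21}w_1P_2(t).
\end{equation}

Let $\alpha_l$ and $\beta_l$ be the probabilities of these two events after exactly $l$ customers, and put $M=Q_1+Q_2$. The sequence $\beta_l$ is nondecreasing and vanishes for $l<M$. If product 1 is in stock after $l\ge M$ customers, then more than $Q_2$ of them came for product 2, so product 2 is out. Thus for $l\ge M$, $\alpha_l$ is simply the probability that product 1 is in stock, and it is nonincreasing. It follows that $\alpha_j\beta_l\ge\alpha_l\beta_j$ whenever $j<l$.

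Write $q_l(t)$ for the Poisson probability of $l$ arrivals by time $t$. For $s<t$,
\begin{align*}
&P_2(s)P_{12}(t)-P_2(t)P_{12}(s)\\
&\qquad=\sum_{j<l}(\alpha_j\beta_l-\alpha_l\beta_j)\bigl[q_j(s)q_l(t)-q_j(t)q_l(s)\bigr]\ge0 .
\end{align*}
So $P_2/(P_2+P_{12})$ is nonincreasing where it is defined. By \eqref{delta}, $\Delta_2$ is the product of $P_2+P_{12}$ and $w_2-p_{21}w_1P_2/(P_2+P_{12})$. If $\Delta_2(Q,s)>0$, both factors are positive at $s$ and nondecreasing afterwards.
\end{proof}

The next lemma gives the property that replaces concavity.

\begin{lem}\label{tail}
In an admissible system, let $T>0$ almost surely and let $Q$ satisfy \eqref{opt}. Then $\E[\Delta_i(Q,T)\mid U>u]$ is nondecreasing in $u$ for every $i$ with $Q_i>0$. Consequently $\E[\rho(Q,T)\mid U>u]$ is nonincreasing in $u$.
\end{lem}

\begin{proof}
The second statement follows from the first by \eqref{back}. Since $\Delta_i$ depends only on the component containing $i$, we may consider one component. Acyclic components without junctions are treated in Appendix \ref{appA}.

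For a component with two products, put
\[
\delta(u)=\Delta_i(Q,x_T(u)),\qquad \bar\delta(u)=\frac1{1-u}\int_u^1\delta(v)\,dv .
\]
If $\delta(u)>0$, Lemma \ref{two} gives $\delta\ge\delta(u)$ on $(u,1)$. If $\delta(u)\le0$, it gives $\delta\le0$ on $(0,u)$, so that $\int_u^1\delta\ge\int_0^1\delta\ge0$ by \eqref{opt}. In both cases $\bar\delta(u)\ge\delta(u)$. The function $\bar\delta$ is locally absolutely continuous with derivative $(\bar\delta-\delta)/(1-u)$, so it is nondecreasing.
\end{proof}

We can now prove the main result. We deform one distribution into the other and reoptimize along the way, so that Lemma \ref{tail} applies at every stage.

\begin{thm}\label{main}
In an admissible system, if $H_{T_0}(u)\le H_{T_1}(u)$ for all $u\in(0,1)$, then $V(T_0)\le V(T_1)$.
\end{thm}

\begin{proof}
By intersecting $\mathcal Q$ with increasing boxes, we may assume that it is finite. Adding $\varepsilon$ to both times adds $\varepsilon$ to both transforms and changes $V$ by $O(\varepsilon)$. So we may also assume that both times are positive.

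For $0\le s\le1$ let $T_s$ have quantile function $x_s=(1-s)x_{T_0}+sx_{T_1}$, and put $d=x_{T_1}-x_{T_0}$. Since $d$ is integrable and $\rho$ is bounded and continuous, each $\pi(Q,T_s)$ is continuously differentiable in $s$, with
\begin{equation}\label{der}
\frac{\partial}{\partial s}\pi(Q,T_s)=\int_0^1d(u)\eta(u)\,du,\qquad \eta(u)=\rho(Q,x_s(u)).
\end{equation}
We show that this is nonnegative when $Q$ is optimal for $T_s$. In that case $\bar\eta(u)=(1-u)^{-1}\int_u^1\eta$ is nonincreasing by Lemma \ref{tail}. Differentiating gives $\eta\ge\bar\eta$ almost everywhere.

Let $D=H_{T_1}-H_{T_0}\ge0$. By \eqref{ttt}, $D(u)=\int_0^ud+(1-u)d(u)$. Hence $(1-u)^{-1}\int_0^ud$ has derivative $D(u)/(1-u)^2$, and
\[
d(u)=\frac{D(u)}{1-u}-\int_0^u\frac{D(v)}{(1-v)^2}\,dv .
\]
For $b<1$, Fubini's theorem and $\eta\ge0$ give
\begin{align*}
\int_0^bd(u)\eta(u)\,du
&=\int_0^b\frac{D(u)}{1-u}\Bigl[\eta(u)-\frac1{1-u}\int_u^b\eta(v)\,dv\Bigr]du\\
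&\ge\int_0^b\frac{D(u)}{1-u}\bigl[\eta(u)-\bar\eta(u)\bigr]du\ \ge\ 0 .
\end{align*}
Letting $b\uparrow1$ shows that \eqref{der} is nonnegative.

Finally, $V(T_s)$ is the maximum of finitely many continuously differentiable functions of $s$. It is therefore Lipschitz, and its right derivative is the largest value of \eqref{der} among the optimal $Q$. Hence it is nondecreasing.
\end{proof}

\section{Fixed and Exponential Replenishment Time}\label{extremes}

A time $T$ with mean $\tau$ is NBUE if $\E(T-x)^+\le\tau\,\Pb(T>x)$ for all $x\ge0$. In words, the expected remaining wait for a delivery never exceeds the expected length of a new cycle. Every IFR time has this property.

\begin{thm}\label{bracket}
Consider an admissible system and times with a common mean $\tau>0$.
\begin{enumerate}
\item[(i)] $V(T)\le V(\tau)$ for every $T$.
\item[(ii)] $V(Z_\tau)\le V(T)$ for every NBUE time $T$.
\item[(iii)] Among gamma distributions, $V$ is nondecreasing in the shape parameter.
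\item[(iv)] If $Q^*$ is optimal for $Z_\tau$, then $\pi(Q^*,T)\ge V(Z_\tau)$ for every NBUE time $T$. Thus $Q^*$ maximizes the worst-case profit over this class.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (i)--(iii) follow from Theorem \ref{main} once the transforms are compared. For (i), $H_T\le\tau$. For (ii), with $x=x_T(u)$,
\begin{equation}\label{nbue}
H_T(u)=\tau-\E(T-x)^+\ge\tau\,\Pb(T\le x)\ge\tau u .
\end{equation}

For (iii), let $x_0$ and $x_1$ be the quantile functions for the smaller and the larger shape. \citet{vZ} proved that $x_0\circ x_1^{-1}$ is convex, so $x_0'/x_1'$ is nondecreasing. The difference of the transforms is $\int_0^u(1-v)(x_1'-x_0')(v)\,dv$. It first rises and then falls, and it vanishes at both ends, so it is nonnegative.

For (iv), let $g(x)=\E\rho(Q^*,x+Z_\tau)$. By lack of memory and Lemma \ref{tail}, $g$ is nonincreasing. Direct differentiation gives $\rho(Q^*,x)=g(x)-\tau g'(x)$. Integrating by parts,
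\begin{align*}
\E R(Q^*,T)&=\int_0^\infty\Pb(T>x)\rho(Q^*,x)\,dx\\
&=\tau g(0)+\int_0^\infty\bigl[\E(T-x)^+-\tau\,\Pb(T>x)\bigr]g'(x)\,dx .
\end{align*}
The last integral is nonnegative for NBUE times and zero for $Z_\tau$. No policy can guarantee more than $V(Z_\tau)$, because $Z_\tau$ belongs to the class.
\end{proof}

\section{Necessity and the Cost of Uncertainty}\label{sharp}

One family of two-product systems shows that both the order and the bounds below are exact. For $m\ge1$ and $b\ge0$, the \emph{test system} has
\[
\lambda_1=0,\quad\lambda_2=m,\quad p_{12}=0,\quad p_{21}=1,\quad w_1=b,\quad w_2=1/m,\quad k=0,
\]
and the capacity constraint $Q_1\le1$. Product 2 is cheap and takes no space. There is room for one unit of product 1, which sells only after product 2 has run out. Write $V_{m,b}$ for the optimal profit. The following limit is proved in Appendix \ref{appB}.

\begin{lem}\label{test}
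If $T>0$ almost surely, then
\[
\lim_{m\to\infty}V_{m,b}(T)=\sup_{0<u<1}\{H_T(u)+b(1-u)\}.
\]
\end{lem}

\begin{thm}\label{converse}
Let $T_0,T_1>0$ almost surely and let $H_{T_1}$ be concave, as it is when $T_1$ is IFR. Then $V(T_0)\le V(T_1)$ in every two-product system if and only if $H_{T_0}\le H_{T_1}$.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{main}. Suppose that $H_{T_0}(u_0)>H_{T_1}(u_0)$, and let $b\ge0$ be the slope of a supporting line of $H_{T_1}$ at $u_0$. The supremum in Lemma \ref{test} equals $H_{T_1}(u_0)+b(1-u_0)$ for $T_1$ and is strictly larger for $T_0$. Hence $V_{m,b}(T_0)>V_{m,b}(T_1)$ for large $m$.
\end{proof}

In particular, the convex order does not rank replenishment times, even for two products. Let $T_1$ be uniform on $[0,2]$, so that $H_{T_1}(u)=2u-u^2$. Form $T_0$ by moving the mass in $(1,2)$ to the points $1$ and $2$ in equal parts. This is a mean-preserving spread, and $H_{T_0}(u)=1$ for $u>3/4$. With $b=1/2$, the limiting optimal profit is $17/16$ under $T_1$ and at least $18/16$ under the more variable $T_0$.

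We next determine how much uncertainty can cost. For $T$ with mean $\tau>0$ define
\[
\gamma(T)=\sup_{0<u<1}\min\{H_T(u)/\tau,\ 1-u\}.
\]

\begin{thm}\label{loss}
In an admissible system,
\[
V(T)\ge\sup_{Q\in\mathcal Q}\{\gamma(T)R(Q,\tau)-k\cdot Q\}.
\]
In particular, if $k=0$, then $\gamma(T)V(\tau)\le V(T)\le V(\tau)$. If $T>0$ almost surely and $H_T$ is concave, then $\gamma(T)$ is the infimum of $V(T)/V(\tau)$ over two-product systems with $k=0$ and $V(\tau)>0$.
\end{thm}

\begin{proof}
Fix $u_0$ and put $g=\min\{H_T(u_0)/\tau,1-u_0\}$. Let $T_0$ equal $\tau$ with probability $g$ and $0$ otherwise. Its transform is $0$ for $u\le1-g$ and $g\tau$ for $u>1-g$. Since $1-g\ge u_0$, we have $H_{T_0}\le H_T$. Theorem \ref{main} gives $V(T)\ge gR(Q,\tau)-k\cdot Q$ for every feasible $Q$. Taking the supremum over $u_0$ proves the lower bound. The upper bound is Theorem \ref{bracket}(i).

For sharpness we may assume that $T$ is not constant. Then $H_T$ is continuous and $H_T(0+)<\tau$, so some $u_0$ satisfies $H_T(u_0)/\tau=1-u_0=\gamma(T)$. Let $b$ be the slope of a supporting line of $H_T$ at $u_0$. By Lemma \ref{test}, $V_{m,b}(T)\to\gamma(T)(\tau+b)$, while $V_{m,b}(\tau)\to\tau+b$.
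\end{proof}

By \eqref{nbue}, $\gamma(T)\ge1/2$ for every NBUE time, with equality for the exponential. For the uniform distribution on $[0,2\tau]$, $\gamma(T)=(\sqrt5-1)/2$. Without substitution, concavity of $R(Q,\cdot)$ guarantees the fraction $\E\min\{T,\tau\}/\tau$, which is $1-1/e$ and $3/4$ in these two cases. Substitution therefore increases the worst-case relative loss from an irregular supplier.

\section{Substitution Graphs with a Junction}\label{junction}

We now show that one junction can reverse the preference for a fixed time. In the construction, one incoming stream makes a cheap product worth stocking, although that product delays the sales of a more expensive one. The other stream starts just before the mean replenishment time and is very fast. Small changes in $T$ act almost entirely through this second stream, in a range where revenue is convex.

\begin{thm}\label{counter}
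If $G$ has a junction, there are a system on $G$, with $k=0$ and finite $\mathcal Q$, and a two-point time $T$ such that $V(T)>V(\E T)$. For three products with arcs $3\to2$, $2\to1$ and $1\to2$, the set $\mathcal Q$ can be given by one linear capacity constraint.
\end{thm}

\begin{proof}
Label the junction 2 and one of its substitutes 1. After relabeling, $G$ contains either the arcs $3\to2$, $1\to2$, $2\to1$ (case I), or the arcs $3\to2$, $4\to2$, $2\to1$ on four distinct products (case II). All other products have no demand and no stock, and all other arcs have probability zero.

For a small $\theta>0$, chosen below, and a large integer $L$, set
\[
\lambda_3=L^4,\qquad p_{32}=w_3=\theta/L^3,\qquad M=L^4-L^3 .
\]
The remaining data are as follows, with all unlisted rates equal to zero.
\begin{itemize}
\item[I.] $\lambda_1=p_{12}=p_{21}=w_1=1$ and $w_2=1/4$. The constraint is $4Q_1+2Q_2+Q_3/M\le7$.
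\item[II.] $\lambda_4=p_{42}=p_{21}=w_1=w_4=1$ and $w_2=7/10$. The constraints are $Q_1,Q_2,Q_4\le1$ and $Q_3\le M$.
\end{itemize}
Call the listed products other than 3 the \emph{core}, and call the core \emph{full} if it holds one unit of each. Let $A$ count the customers who arrive directly at the core during the cycle, and let $B$ count those who pass from product 3 to product 2. If $\E T=1$, product 3 earns $\theta L-\E B$ in expectation, because $w_3=p_{32}$. Hence
\begin{equation}\label{core}
\pi(Q,T)=\theta L+\E[\text{core revenue}-B].
\end{equation}

The revenue of a full core is a bounded function $f(A,B)$. In case I, $f(0,0)=0$, $f(1,0)=1$, $f(0,1)=1/4$, and $f=5/4$ when $A+B\ge2$. In case II, with $K=(A-1)^++B$,
\[
f(A,B)=\one\{A\ge1\}+\tfrac7{10}\one\{K\ge1\}+\one\{K\ge2\}.
\]
In both cases $f(A,B)-B$ is nonincreasing in $B$. For independent Poisson variables $A$ and $B$ with means $1$ and $y$, let $\phi(y)=\E f(A,B)$. Direct calculation gives
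\begin{align*}
\text{I:}\quad&\phi(y)=\tfrac54-e^{-1-y}(\tfrac32+y),
&\phi''(y)&=e^{-1-y}(\tfrac12-y),\\
\text{II:}\quad&\phi(y)=\tfrac{27}{10}-\tfrac1e-2e^{-1-y}(\tfrac{39}{20}+y),
&\phi''(y)&=2e^{-1-y}(\tfrac1{20}-y).
\end{align*}

Suppose that $T=1$ and the core is not full. In case I, either $(Q_1,Q_2)=(1,0)$ or $Q_1=0$, and the core revenue is at most $\one\{A\ge1\}+B$ or $A/4+B$, respectively. In case II it is at most $\min\{A,2\}+B$. So the expectation in \eqref{core} is at most $\kappa$, where $\kappa=1-1/e$ in case I and $\kappa=2-3/e$ in case II. The difference $\phi(0)-\kappa$ equals $(e-2)/(4e)$ and $(7e-19)/(10e)$, respectively, and both are positive. Fix $0<\theta<1/40$ so small that $\phi(\theta)-\theta>\kappa$.

A full core requires $Q_3\le M$. At $T=1$ the choice $Q_3=M$ is then best, because $B$ is independent of $A$ and stochastically decreasing in $Q_3$. Call this policy $Q^L$.

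Now use $Q^L$ in a cycle of length $1+j/L$, where $j\in\{-1,0,1\}$. The demand $N_3$ for product 3 has mean $M+(1+j)L^3$ and standard deviation $O(L^2)$. Therefore $p_{32}(N_3-M)^+\to(1+j)\theta$ in mean as $L\to\infty$. Given $N_3$, the count $B$ is binomial with $(N_3-M)^+$ trials and success probability $p_{32}\to0$. So $B$ converges in law to a Poisson variable with mean $(1+j)\theta$, and $\E B\to(1+j)\theta$. By \eqref{core},
\[
\pi(Q^L,1+j/L)=\theta L+\phi((1+j)\theta)-(1+j)\theta+o(1).
\]
Thus $V(1)=\theta L+\phi(\theta)-\theta+o(1)$. If $T=1\pm1/L$ with equal probabilities, then
\[
V(T)-V(1)\ge\tfrac12\bigl[\phi(0)+\phi(2\theta)\bigr]-\phi(\theta)+o(1).
\]
This is positive for large $L$, since $\phi$ is strictly convex on $[0,2\theta]$.
\end{proof}

The gain in this construction is small relative to total revenue. It is enough, however, to classify the graphs in which substitution is acyclic or entirely two-way.

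\begin{thm}\label{class}
Suppose that $G$ is acyclic, or that $G$ contains $j\to i$ whenever it contains $i\to j$. The following are equivalent.
\begin{enumerate}
\item[(i)] $G$ has no junction.
\item[(ii)] In every system on $G$, $H_{T_0}\le H_{T_1}$ implies $V(T_0)\le V(T_1)$.
\item[(iii)] In every system on $G$, $V(T)\le V(\E T)$ for all $T$.
\end{enumerate}
\end{thm}

\begin{proof}
In a two-way graph without junctions every vertex has at most one neighbor. So in either case (i) makes every system on $G$ admissible, and Theorem \ref{main} gives (ii). Since $H_T\le\E T$, (ii) implies (iii). Theorem \ref{counter} shows that (iii) implies (i).
\end{proof}

\section{Conclusions and Extensions}\label{concl}

The detrimental effect of a random replenishment time that \citet{BK} observed numerically holds for all parameters of their two-product model and for every distribution with the same mean. It is a consequence of optimal stocking, since the revenue of a given policy need not be concave in time. Two random times are ranked by their TTT transforms, whereas the convex order can give the wrong answer. With more products these conclusions persist on acyclic graphs without junctions, and they can fail whenever a junction is present.

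Several cases remain open. We have not settled junction-free graphs in which a component with three or more products contains a directed cycle. The multinomial logit model is also undecided. Its graph has junctions when $n\ge3$, but its parameters are restricted, so Theorem \ref{counter} does not apply. In both cases it would suffice to prove Lemma \ref{tail}, which is the only place where admissibility is used. Finally, the examples of Section \ref{junction} rely on stocking constraints, and we do not know whether a random time can beat the fixed one when ordering is limited only by cost.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{tail} (Acyclic graphs without junctions)}\label{appA}

A nonnegative function $g$ on a product of intervals is MTP$_2$ if $g(x\vee x')g(x\wedge x')\ge g(x)g(x')$ for all $x,x'$. Products of such functions are MTP$_2$. We use the FKG inequality in the form given by \citet{KR}: if a random vector has an MTP$_2$ density with respect to a product of $\sigma$-finite measures, then any two bounded nondecreasing functions of it have nonnegative covariance.

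\medskip\noindent\textbf{Step 1: Reduction.}
If $Q_i=0$, delete product $i$, replace $\lambda_j$ by $\lambda_j+\lambda_ip_{ij}$, and replace $p_{lj}$ by $p_{lj}+p_{li}p_{ij}$. This does not change the sales of the other products, whatever their stock. The graph stays acyclic. It also stays free of junctions: if $i$ has an outgoing arc then it has at most one incoming arc, so no in-degree increases, and only the predecessor of $i$ gains outgoing arcs.

Next delete the products that no customer can reach, for which $\Delta_i=0$. We may thus assume that every product is stocked and reachable. Number the products so that arcs go from lower to higher indices.

\medskip\noindent\textbf{Step 2: Marginal values.}
We use the standard device of attaching a Poisson clock to each product; see \citet{SU} for an account of its recent use in the logit model. Let $\Gamma_i$ be independent gamma variables with shape $Q_i$ and scale 1. For $t>0$ define recursively
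\[
z_i=\lambda_i+\sum_lp_{li}y_l,\qquad y_i=(z_i-\Gamma_i/t)^+ .
\]
We claim that
\begin{equation}\label{fluid}
R(Q,t)=\E\sum_iw_i\min\{\Gamma_i,tz_i\}.
\end{equation}
If product $i$ receives $K_i$ requests in $[0,t]$, it sells $\min\{K_i,Q_i\}$ units and the remaining requests are routed independently. Since the graph is acyclic, these counts can be generated in the order $i=1,\dots,n$.

Suppose that, given $\Gamma_1,\dots,\Gamma_{i-1}$, the numbers of requests sent to the products $j\ge i$, from outside or from products $l<i$, are independent Poisson variables with means $t(\lambda_j+\sum_{l<i}p_{lj}y_l)$. This is true for $i=1$. Realize $K_i$ as the number of points in $[0,tz_i]$ of a new unit-rate Poisson process whose $Q_i$th point is $\Gamma_i$. Given also $\Gamma_i$, the excess $(K_i-Q_i)^+$ is Poisson with mean $ty_i$, and Poisson splitting continues the induction. The expected sales of product $i$ are therefore $\E(tz_i-ty_i)$, which proves \eqref{fluid}. The same argument covers $Q_i=0$, with $\Gamma_i=0$.

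Define, backwards in $i$,
\[
m_i=\one\{y_i>0\}\Bigl[w_i-\sum_jp_{ij}(w_j-m_j)\Bigr].
\]
The sum in \eqref{fluid} is a Lipschitz, piecewise linear function of $\Gamma$. Outside the null event that some $\Gamma_j=tz_j$, backward induction shows that extra inflow to product $j$ has marginal value $w_j-m_j$. Raising $\Gamma_i$ has no effect if $y_i=0$, and otherwise turns outflow into sales. So the derivative of the sum with respect to $\Gamma_i$ is $m_i$.

For a Lipschitz function $g$ and a unit exponential variable $Z$, integration by parts gives $\E g(a+Z)-g(a)=\E g'(a+Z)$. Since $\Gamma_i$ is a gamma variable of shape $Q_i-1$ plus an independent $Z$, we obtain $\Delta_i(Q,t)=\E m_i$.

Now put $t=x_T(U)$, with $U$ independent of $\Gamma$. Let $I$ be the set of products with an outgoing arc, and let $X=(U,(y_i)_{i\in I})$. Replace each $m_i$ by its conditional expectation given $X$. For $i\notin I$ this is $w_i\Pb(\Gamma_i<tz_i\mid X)$, a nondecreasing function of $X$. For $i\in I$,
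\begin{equation}\label{rec}
m_i=\one\{y_i>0\}\Bigl[\sigma_i+\sum_jp_{ij}m_j\Bigr],\qquad \sigma_i=w_i-\sum_jp_{ij}w_j ,
\end{equation}
where the constant $\sigma_i$ may be negative. We know from \eqref{opt} that $\E m_i\ge0$, and we must show that $\E[m_i\mid U>u]$ is nondecreasing.

\medskip\noindent\textbf{Step 3: Positive dependence.}
Use Lebesgue measure for $U$, and Lebesgue measure plus a unit atom at zero for each $y_i$. The density of $X$ is $\prod_{i\in I}e^{-t(z_i-y_i)}g_i(t,z_i,y_i)$, where
\[
g_i(t,z,y)=
\begin{cases}
t^{Q_i}(z-y)^{Q_i-1}/(Q_i-1)!,&0<y<z,\\
S_i(tz),&y=0,\\
0,&\text{otherwise},
\end{cases}
\qquad S_i(a)=\sum_{l<Q_i}\frac{a^l}{l!}.
\]
The exponential factors multiply to
\[
\exp\Bigl\{-t\sum_{i\in I}\lambda_i+t\sum_{i\in I}y_i\Bigl(1-\sum_{j\in I}p_{ij}\Bigr)\Bigr\},
\]
which is MTP$_2$ because the coefficients of the products $ty_i$ are nonnegative.

To see that $g_i$ is MTP$_2$, take points $(t,z,y)$ and $(t',z',y')$ at which it is positive. It is then also positive at their maximum and minimum. There are three cases.
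\begin{itemize}
\item If $y,y'>0$, the powers of $t$ cancel, and $\log(z-y)$ is supermodular in $(z,y)$.
\item If $y=y'=0$, then $\log S_i(e^a)$ is convex in $a$, so $\log S_i(tz)$ is supermodular in $(t,z)$. The case $z=0$ follows by continuity.
\item If $y>0=y'$, put $\alpha=(t\vee t')/t\ge1$ and $\beta=(z\vee z')/z\ge1$. Then $t'z'=\alpha\beta(t\wedge t')(z\wedge z')$. Since $S_i$ has degree $Q_i-1$ and nonnegative coefficients,
\[
\frac{g_i(t\vee t',z\vee z',y)}{g_i(t,z,y)}\ge(\alpha\beta)^{Q_i-1}\ge\frac{S_i(t'z')}{S_i((t\wedge t')(z\wedge z'))}.
\]
\end{itemize}
Because there is no junction, each $i\in I$ has at most one predecessor. Each of $t$, $z_i$ and $y_i$ is therefore a nondecreasing function of a single coordinate of $X$, and so commutes with taking maxima and minima. It follows that the density of $X$ is MTP$_2$.

Let $\mathcal F$ be the family of events $\{U>u\}\cap\{y_j>0\text{ for all }j\in J\}$, where $0\le u<1$ and $J\subseteq I$. The family is closed under intersection. Each event has positive probability, because every $y_j$ is positive when all the $\Gamma_j$ are small. Each event also has an MTP$_2$ indicator. Hence the FKG inequality holds conditionally on any $F\in\mathcal F$. We denote this conditioning by a subscript.

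\medskip\noindent\textbf{Step 4: Induction.}
Although $m_i$ need not be monotone, we show by backward induction on $i$ that
\begin{equation}\label{cov}
\Cov_F(m_i,f)\ge0\quad\text{for all $F\in\mathcal F$ and all bounded nondecreasing $f=f(X)$.}
\end{equation}
For $i\notin I$ this is the FKG inequality. Let $i\in I$, and put $F_0=\{y_i>0\}$ and $F_1=F\cap F_0$.

By \eqref{rec}, on $F_0$ the variable $m_i$ is a constant plus a nonnegative combination of the $m_j$ with $j>i$. The induction hypothesis therefore gives $\Cov_{F_1}(m_i,f)\ge0$ and $\Cov_{F_0}(m_i,\one_F)\ge0$. The second inequality and \eqref{opt} imply
\[
\E_{F_1}m_i\ge\E_{F_0}m_i=\frac{\E m_i}{\Pb(F_0)}\ge0 .
\]
The FKG inequality under $F$ gives $\E_{F_1}f\ge\E_Ff$. Since $m_i$ vanishes outside $F_0$,
\[
\Cov_F(m_i,f)=\Pb_F(F_0)\Bigl[\Cov_{F_1}(m_i,f)+(\E_{F_1}m_i)(\E_{F_1}f-\E_Ff)\Bigr]\ge0 .
\]
This proves \eqref{cov}. For $u<v$, the choice $F=\{U>u\}$ and $f=\one\{U>v\}$ yields $\E[m_i\mid U>v]\ge\E[m_i\mid U>u]$, as required. \qed

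\subsection{Proof of Lemma \ref{test} (Test systems)}\label{appB}

Let $N$ be the number of customers in a cycle. Given $T$ it is Poisson with mean $mT$, so $\E|N/m-T|\le\sqrt{\E T/m}\to0$. It is optimal to take $Q_1=1$, and with $x=Q_2/m$ the profit is
\[
\E\min\{N/m,x\}+b\,\Pb(N/m>x).
\]
Put $\psi(x)=\E\min\{T,x\}+b\,\Pb(T>x)$ and $\psi^*=\sup_{x\ge0}\psi(x)$.

For $\varepsilon>0$ we have $\Pb(N/m>x)\le\Pb(T>x-\varepsilon)+o(1)$, uniformly in $x$. Since $T>0$, the profit is at most $\psi((x-\varepsilon)^+)+\varepsilon+o(1)$, again uniformly in $x$. Conversely, for fixed $x$ the choice $Q_2=\lceil mx\rceil$ gives a profit whose lower limit is at least $\psi(x)$. Hence $V_{m,b}(T)\to\psi^*$.

It remains to identify $\psi^*$. For $0<u<1$ we have $x_T(u)>0$, and $\Pb(T>x)>1-u$ for $x<x_T(u)$. Letting $x\uparrow x_T(u)$ gives $\psi^*\ge H_T(u)+b(1-u)$.

For the reverse inequality fix $x$. If $\Pb(T\le x)<1$, then every $u>\Pb(T\le x)$ has $x_T(u)\ge x$, so $H_T(u)\ge\E\min\{T,x\}$. Letting $u\downarrow\Pb(T\le x)$ shows that $\psi(x)\le\sup_u\{H_T(u)+b(1-u)\}$. If $\Pb(T\le x)=1$, then $\psi(x)=\E T$, and the same bound follows by letting $u\uparrow1$. \qed

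\end{document}
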